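# The minimax sample complexity of online condition-based group maintenance with limited crews

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance; Condition-based group maintenance; Factored Markov decision process; Online reinforcement learning; Minimax sample complexity

## Abstract

We consider a line of $K$ components whose degradation depends on their neighbours. At most $A$ components can be maintained per inspection, and the transition probabilities are unknown. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Xu, Liu, Zhao and Wang (2024) bound the number of inspections at which their learning algorithm is not $\varepsilon$-optimal by a quantity that grows as $K^3H^8/\varepsilon^3$ and exponentially in $A$. We determine the optimal rate. For a fixed number (at least six) of component states, a fixed positive interaction radius, and $\varepsilon$ up to order $H\min\{K,H\}$, the minimax sample complexity is

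$$\tilde\Theta\left(\frac{KH^3}{\varepsilon^2}\min\{K^2,\;KH,\;AH^3\}\right).$$

For large systems this is linear in $K$, whereas general online bounds for factored Markov decision processes are cubic. The upper bound rests on a variance inequality for the difference between the costs of two policies, which needs no mixing assumption and allows fully centralized policies. The lower bound holds even if the dependence structure is known.

## 1. Introduction

Railway lines and production lines consist of many components that wear together and compete for a few maintenance crews. Their operators face stochastic dependence between neighbouring components, economic dependence through shared setups, and resource dependence through the crews (Olde Keizer et al., 2017). Condition-based maintenance (CBM) of such systems can be modelled as a factored Markov decision process (FMDP). Since degradation laws are seldom known in advance, it matters how many poor decisions must be made while they are learned.

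Xu et al. (2024) study this question for $K$ components with $N$ states each, interaction radius at most $\kappa$, crew capacity $A$ and setup cost $\rho$. Their main learning result, Theorem 2, bounds the number of inspections without an $\varepsilon$-optimal policy by

$$\tilde O\left(\frac{(1+\rho)^2A^2N^{2A+4\kappa+2}K^3H^8}{\varepsilon^3}\right),\qquad H=\frac1{1-\gamma}.\tag{1}$$

Here and below, a tilde hides logarithmic factors. Variance-based methods for general FMDPs (Chen et al., 2021) point to the better order $K^3H^3/\varepsilon^2$. One factor $K$ counts the parameters. The other two arise because the total cost has range $KH$.

The maintenance problem has two features that general methods do not use. A disturbance travels at most $\kappa$ positions per inspection, and the crews can create only $A$ disturbances at a time. Over the effective horizon, the number of components influenced by one intervention, and by all interventions together, is therefore of order

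$$w=\min\{K,\,1+\kappa H\}\qquad\text{and}\qquad W=\min\{K,\,AHw\},\tag{2}$$

respectively. We show that $K^2$ can be replaced by $wW$, and that this is optimal. The main obstacle is that a good policy dispatches crews by looking at the entire line, so the controlled system is not local.

Our contributions are as follows.

- We bound the total variance of the cost difference between two near-optimal policies by $\tilde O(wWH^2)$ (Theorem 1).
- We give an algorithm with sample complexity $\tilde O((1+\rho)^2N^{2\kappa+2}KwWH^3/\varepsilon^2)$ for every $\varepsilon\le wH$, with no additional burn-in term (Theorem 2).
- We prove a lower bound that matches it jointly in $K$, $A$, $H$ and $\varepsilon$ (Theorem 3).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents the variance inequality for a known model. Section 5 treats learning, Section 6 compares the bounds, and Section 7 concludes. The proofs are in the appendices.

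## 2. Related literature

Our work draws on maintenance models for multi-component systems and on the theory of reinforcement learning in FMDPs.

### 2.1. CBM for multi-component systems

Zhou et al. (2016) use an FMDP to plan maintenance under limited capacity, and Abbou and Makis (2019) formulate group maintenance as a restless bandit. For restless bandits with unknown transitions in which all $K$ arms generate rewards, Akbarzadeh and Mahajan (2022) obtain Bayesian regret $\tilde O(K^2\sqrt t)$ after $t$ periods, or $\tilde O(K^{3/2}\sqrt t)$ under a further assumption. Wu et al. (2026) study the sample complexity of weakly coupled MDPs. In these two learning models the components evolve independently given the actions.

The closest work is Xu et al. (2024), whose model we adopt. Their proof of (1) bounds the optimal cost by $(1+\rho)AH$, which can fail when unmaintained components incur costs. We compare with (1) as stated and use no step of its proof.

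### 2.2. Reinforcement learning for FMDPs

Probably approximately correct (PAC) guarantees for FMDPs go back to Kearns and Koller (1999) and Strehl (2007). Regret bounds were given by Osband and Van Roy (2014) and sharpened by Tian et al. (2020) and Chen et al. (2021). Rosenberg and Mansour (2021) allow unknown structure, and Lu et al. (2024) obtain improvements when a simulator is available. Qu et al. (2022) exploit the finite speed of propagation in networks, for policies that are themselves local.

Several of our tools come from elsewhere. Total-variance arguments for discounted problems are due to Lattimore and Hutter (2012) and Azar et al. (2013); see Zamir et al. (2026) for recent tabular results. Bonuses inversely proportional to a visit count appear in Kolter and Ng (2009) and Ménard et al. (2021). Foster et al. (2021) trade suboptimality against the Hellinger distance between trajectory laws, and Wang et al. (2024) combine that distance with variance bounds. Narang et al. (2024) show, for tabular problems, the benefit of estimating differences between policies. To our knowledge, the variance inequality of Section 4 and the resulting minimax rate are new.

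**Notations**

| Symbol | Meaning |
|---|---|
| $K$, $N$, $A$ | numbers of components, of states per component, and of crews |
| $\kappa$, $\rho$ | bound on the interaction radius, setup cost |
| $H$, $w$, $W$ | effective horizon and the widths in (2) |
| $M$ | number of unknown transition rows |
| $T$, $\ell$, $m$, $L$ | truncation time and block parameters in (3) |
| $V^\pi$, $V^*$, $V^\circ$ | values of $\pi$, of an optimal policy, and of never maintaining |

## 3. The condition-based group maintenance problem

### 3.1. Problem description

At each inspection the decision maker sees the state of every component and maintains at most $A$ of them. The result of maintenance, which may be random, is observed. Each component then evolves until the next inspection, according to a law that depends on its neighbourhood. Every component incurs a cost, and each maximal group of adjacent maintained components incurs a setup cost. The costs are known and the transition laws are not.

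### 3.2. Model formulation

Let $\mathcal S=\{1,\dots,N\}^K$ and $\mathcal A=\{a\in\{0,1\}^K:\sum_ka^k\le A\}$, with $1\le A\le K$. From state $x$ under action $a$, the system moves in two stages.

1. *Maintenance.* If $a^k=0$, then $z^k=x^k$. Otherwise $z^k\sim P_R^k(\cdot\mid x^k,1)$.
2. *Degradation.* The next state has $y^k\sim P_D^k(\cdot\mid z(\mathcal U_k))$, where $\mathcal U_k=\{j:|j-k|\le\kappa\}$.

Within each stage the draws are independent across components. As in the formal model of Xu et al. (2024), the kernels are otherwise arbitrary. Their unknown radii $d^k\le\kappa$ are covered, because a kernel may ignore some of its arguments.

We call each distribution $P_R^k(\cdot\mid x^k,1)$ or $P_D^k(\cdot\mid z(\mathcal U_k))$ a *row* of component $k$, and write $P_r$ for row $r$. There are $M\le2KN^{2\kappa+1}$ rows. One epoch uses a set $\mathcal R(x,a,z)$ of at most $2K$ distinct rows.

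With $c^k\in[0,1]$, $\rho\ge0$ and $a^0=0$, the cost is

$$c(x,a)=\sum_{k=1}^K\left[c^k(x^k,a^k)+\rho\,a^k(1-a^{k-1})\right].$$

The second term charges $\rho$ at the left end of each maintained group, so it equals the setup penalty of Xu et al. (2024). The value $V^\pi(x)$ is the expected discounted total cost, and $\pi^*$ is an optimal stationary policy.

## 4. A variance inequality for the nominal model

Fix $\varepsilon>0$ and set

$$T=\left\lceil H\ln\frac{16(1+\rho)KH}{\min\{1,\varepsilon\}}\right\rceil,\quad \ell=\min\{K,1+\kappa T\},\quad m=\min\{\lceil K/\ell\rceil,AT\},\quad L=(1+\rho)\ell T.\tag{3}$$

Then $T\ge H$, and the discounted cost incurred after the first $T$ epochs is at most

$$\eta:=\gamma^T(1+\rho)KH\le\min\{1,\varepsilon\}/16.$$

Divide the line into consecutive *blocks* of $\ell$ components, the last possibly shorter. In $T$ epochs a block incurs a cost of at most $L$, and the crews visit at most $m$ blocks.

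We compare policies through common random numbers. For each epoch $t$ and row $r$, let $\xi_{t,r}\sim P_r$ be independent. Any run of the system that uses row $r$ in epoch $t$ receives the outcome $\xi_{t,r}$. Write $\mathbf E_t$ and $\operatorname{Var}_t$ for conditioning on $\xi_0,\dots,\xi_{t-1}$.

Let $V_t$ be the optimal cost over epochs $t,\dots,T-1$, discounted to epoch $t$, with $V_T=0$. Run two stationary policies from the same state at epoch $0$, obtaining $(x_t,a_t)$ and $(x'_t,a'_t)$. Define

$$\Phi_t=V_t(x_t)-V_t(x'_t),\qquad \Delta_t=c(x_t,a_t)+\gamma\mathbf E_tV_{t+1}(x_{t+1})-V_t(x_t)\ge0 .$$

The suboptimality of the first policy over $T$ epochs is $G=\mathbf E\sum_{t<T}\gamma^t\Delta_t$. Define $\Delta'_t$ and $G'$ likewise.

**Theorem 1.** *For every model, initial state and pair of stationary policies,*

$$\mathbf E\sum_{t<T}\gamma^t\operatorname{Var}_t(\gamma\Phi_{t+1})\le3040\,mL^2+260\,mL\,(G+G').$$

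The cost difference has range of order $mL$, so the usual total-variance argument gives order $m^2L^2$. Theorem 1 saves a factor $m$ for near-optimal policies, as if the blocks were independent.

The proof, in Appendix A, uses two auxiliary control problems for each block. Until a crew comes near the block, we compare with the problem in which maintenance near it is forbidden. Afterwards, we compare with the problem in which the costs near it are deleted. In both cases the remainder is a bounded approximate submartingale that carries all the influence of the block's noise.

## 5. An online learning perspective

The learner follows a single trajectory from an arbitrary state $x_1$. Let $\mathcal F_t$ be the history up to the observation of $x_t$, and let $\pi_t$ be the stationary policy held at epoch $t$. Suboptimality can be measured by freezing this policy or by letting the algorithm run on:

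$$\Gamma_t^{\rm fr}=V^{\pi_t}(x_t)-V^*(x_t),\qquad \Gamma_t^{\rm run}=\mathbf E\Big[\sum_{s\ge0}\gamma^sc(x_{t+s},a_{t+s})\,\Big|\,\mathcal F_t\Big]-V^*(x_t).$$

**Definition 1** (*Sample complexity*). For either choice of $\Gamma_t$, the sample complexity is the number of epochs $t\ge1$ with $\Gamma_t>\varepsilon$.

The notation of Xu et al. (2024) suggests the first choice. Their proof relies on Strehl et al. (2006), who use the second, due to Kakade (2003). All our results hold for both.

### 5.1. An online PAC learning algorithm

Let $u(0)=1$, and put

$$u(n)=\min\left\{1,\frac{N\ln(4Mn/\delta)}{n}\right\}\quad(n\ge1),\qquad \lambda=2\cdot10^6\,mL\left(1+\frac L\varepsilon\right).$$

Let $\tau$ be the smallest power of two with $u(\tau)\le\varepsilon/(1100\lambda KH)$.

The algorithm keeps an estimate $\hat P_r$ and a weight $u_r$ for every row. A hat denotes a quantity computed in the estimated model. Define

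$$\beta=\beta(x,a,z)=1-\prod_{r\in\mathcal R(x,a,z)}(1-u_r).$$

The planning equation is

$$\tilde V(x)=\min_{a\in\mathcal A}\Big\{c(x,a)+\hat{\mathbf E}\big[-\lambda\beta+\gamma\beta\,\hat V^\circ(y)+\gamma(1-\beta)\tilde V(y)\,\big|\,x,a\big]\Big\}.\tag{4}$$

Its right-hand side is a monotone $\gamma$-contraction, so the solution is unique.

In (4) the planner imagines that, with probability $\beta$, it collects a prize $\lambda$ and stops maintaining for good. This resembles R-max (Brafman & Tennenholtz, 2002), except that the prize is measured relative to the do-nothing value. The refresh schedule below is the usual doubling rule (Jaksch et al., 2010).

**Algorithm 1** (Learning relative to the do-nothing policy)

> **Input:** $K,N,A,\kappa,c,\gamma,\varepsilon,\delta$.
>
> **Initialization:** Set every $\hat P_r$ to the uniform distribution and every $u_r$ to $1$.
>
> **For** $t=1,2,\dots$
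>
> **Step 1.** If $t=1$ or a row has just been refreshed, let $\pi_t$ be greedy in (4). Otherwise let $\pi_t=\pi_{t-1}$. Take $a_t=\pi_t(x_t)$ and observe $z_t$ and $x_{t+1}$.
>
> **Step 2.** Record the outcome of each row $r\in\mathcal R(x_t,a_t,z_t)$. If its number of observations has just become $n\in\{1,2,4,\dots,\tau\}$, refresh it: set $\hat P_r$ to the empirical distribution and $u_r$ to $u(n)$.

The algorithm does not estimate the radii $d^k$. Like Theorem 2 of Xu et al. (2024) (see their Section 6.2), our guarantee assumes that the planning equation is solved exactly.

### 5.2. Sample complexity

**Theorem 2.** *Let $\varepsilon>0$, $0<\delta<1$ and*

$$\iota=\ln\frac{16(1+\rho)KHN^{2\kappa+1}}{\delta\min\{1,\varepsilon\}}.$$

*There is an absolute constant $C$ such that, for every model and initial state, with probability at least $1-\delta$ the sample complexity of Algorithm 1 is at most*

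$$C(1+\rho)^2N^{2\kappa+2}\,KW\left(\frac{wH^3}{\varepsilon^2}+\frac{H^2}{\varepsilon}\right)\iota^8 .$$

The first term dominates whenever $\varepsilon\le wH$.

The proof is in Appendix B. It never requires $\tilde V$ to be optimistic or close to $V^*$. Instead, Theorem 1 shows that most of the estimation error is common to $\pi_t$ and $\pi^*$ and cancels in their difference. The remainder is proportional to the uncertainty met by these two policies. The prize offsets the share of $\pi^*$, and the share of $\pi_t$ is paid for by the observations it produces.

### 5.3. Lower bounds

**Theorem 3.** *There are absolute constants $c_0,\delta_0>0$ with the following property. Let $N\ge6$, $\kappa\ge0$, $K\ge4(\kappa+1)$, $1\le A\le K$, $\gamma\ge1/2$ and $0<\varepsilon\le c_0HW/(1+\kappa)$. For every algorithm there is a model with $\rho=0$ on which, with probability at least $\delta_0$, the sample complexity is at least*

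$$\frac{c_0\lfloor N/6\rfloor^{2\kappa+1}}{(1+\kappa)^2}\cdot\frac{KwWH^3}{\varepsilon^2}.$$

The *minimax sample complexity* is the smallest bound that some algorithm meets with probability at least $1-\delta$ on every model and from every initial state. For fixed $\kappa\ge1$, the product $wW$ has order $\min\{K^2,KH,AH^3\}$. Theorems 2 and 3 therefore give our main conclusion.

**Corollary 1.** *Fix $N\ge6$ and $\kappa\ge1$, and consider the models with $\rho$ at most a fixed constant. Let $K\ge4(\kappa+1)$, $\gamma\ge1/2$, $\delta<\delta_0$ and $\varepsilon\le c_0H\min\{K,H\}/(1+\kappa)$. For every $1\le A\le K$, the minimax sample complexity is*

$$\tilde\Theta\left(\frac{KH^3}{\varepsilon^2}\min\{K^2,KH,AH^3\}\right).$$

In the models used for Theorem 3, components can recover without maintenance. For a fixed discount factor, the order $KA/\varepsilon^2$ is also necessary for systems that only deteriorate. This follows by embedding the standard lower-bound argument for bandits with multiple plays (cf. Audibert et al., 2014).

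**Proposition 1.** *Let $N=3$, $A\le K/16$, $\gamma\ge1/2$ and $\varepsilon\le2^{-9}$. For every algorithm there is a model with perfect replacement, in which states never improve without maintenance, such that the sample complexity is $\Omega(KAH^2/\varepsilon^2)$ with probability at least $1/64$.*

## 6. Comparison of the bounds

Table 1 shows the rates for fixed $N$, $\kappa\ge1$ and $\rho$, without logarithmic factors.

**Table 1.** Number of epochs needed for accuracy $\varepsilon$ in total cost.

| Result | Range | Rate |
|---|---|---|
| Xu et al. (2024) | all $K$ | $A^2N^{2A}K^3H^8/\varepsilon^3$ |
| Chen et al. (2021), rescaled | all $K$ | $K^3H^3/\varepsilon^2$ |
| Corollary 1 | $K\le H$ | $K^3H^3/\varepsilon^2$ |
| Corollary 1 | $H\le K\le AH^2$ | $K^2H^4/\varepsilon^2$ |
| Corollary 1 | $K\ge AH^2$ | $KAH^6/\varepsilon^2$ |

The second row is only a benchmark, since Chen et al. (2021) study episodic regret. It is the time at which their leading regret term, with costs scaled by $K$, averages $\varepsilon$ per episode of length $H$. We improve on it by the factor $\max\{1,K/H,K^2/(AH^3)\}$. After the same rescaling, the simulator bounds of Lu et al. (2024) are at best quadratic in $K$.

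For $\varepsilon\le H$ and arbitrary $N$ and $\kappa$, Theorem 2 improves on (1) by a factor of at least $A^2N^{2A+2\kappa}H^5/\varepsilon$, up to constants and logarithms.

## 7. Concluding remarks

We have determined how the sample complexity of online group maintenance depends on the number of components, the crew capacity, the horizon and the accuracy. For a long line it is proportional to the number of components times the number of crews.

Several questions remain open. For $\varepsilon>wH$, our bounds differ by a factor $\varepsilon/(wH)$. If $N$ and $\kappa$ vary, they differ by a factor $Ne^{O(1+\kappa)}$. We have not determined the optimal power of $H$ for systems that only deteriorate. Finally, the results are statistical: the constants are large, and we give no polynomial-time method for solving (4).

## Appendix A. Proof of Theorem 1

Let $c_b$ be the part of the cost contributed by the components of block $b$, so that $0\le c_b\le L/T$. Let $\xi_t^b$ collect the variables $\xi_{t,r}$ for the rows of these components.

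**Lemma 1.** *Let $0\le t\le s<T$. Parts (a) and (b) hold for every assignment of values to $\xi$.*

*(a) The cost $c_b(x_s,a_s)$ is determined by the restrictions of $x_t$, of $a_t,\dots,a_s$ and of $\xi_t,\dots,\xi_{s-1}$ to blocks $b-1,b,b+1$.*

*(b) Two runs that share the state at epoch $t$ and the noise satisfy $|c(x_s,a_s)-c(x'_s,a'_s)|\le6mL/T$, whatever their actions.*

*(c) In any model, the values of two possibly history-dependent policies at the same state differ by at most $7mL$.*

**Proof.** The next state of a component depends only on states, actions and noise within distance $\kappa$. Its setup cost involves one neighbouring action. Hence its cost at epoch $s$ depends only on data within distance $1+\kappa T$. Either this distance equals $\ell$ or there is a single block, which proves (a).

Each run maintains components in at most $m$ blocks. By (a), the two runs have equal costs in all but at most $6m$ blocks, which gives (b). Summing (b) over $T$ epochs and adding the tail $\eta\le mL$ gives (c). □

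**Proof of Theorem 1.**

***Step 1. Two auxiliary problems.*** A *plan* from epoch $t$ is a sequence $\mathbf a=(a_s)_{t\le s<T}$ in which $a_s\in\mathcal A$ is a function of $\xi_t,\dots,\xi_{s-1}$. The set of plans does not depend on the starting state. Put

$$J_{t,b}(x,\mathbf a)=\mathbf E\Big[\sum_{s=t}^{T-1}\gamma^{s-t}c_b(x_s,a_s)\,\Big|\,x_t=x\Big]\in[0,L].$$

The state is a controlled Markov chain with respect to the noise filtration. Backward induction therefore gives $V_t(x)=\min_{\mathbf a}\sum_bJ_{t,b}(x,\mathbf a)$.

Say that an action *touches* $b$ if it maintains a component in blocks $b-2,\dots,b+2$. A run touches at most $5m$ blocks. Define

$$\overline V{}^b_t(x)=\min_{\mathbf a\text{ never touching }b}\ \sum_{b'}J_{t,b'}(x,\mathbf a),\qquad \underline V{}^b_t(x)=\min_{\mathbf a}\sum_{|b'-b|>1}J_{t,b'}(x,\mathbf a).$$

Each satisfies the Bellman recursion of its own control problem. Set

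$$f_t^b=\overline V{}^b_t-V_t,\qquad g_t^b=3L+\underline V{}^b_t-V_t .$$

Clearly $0\le g_t^b\le3L$, $f_t^b\ge0$ and $f_T^b=0$.

Take an optimal plan for $V_t(x)$ and cancel its maintenance in blocks $b-2,\dots,b+2$. The result is a feasible plan that never touches $b$. By Lemma 1(a), costs change in at most seven blocks, and only on noise paths where the original plan touches $b$. Hence $f_t^b(x)$ is at most $7L$ times the probability of such a path. Using the same optimal plan for every $b$, we obtain

$$f_t^b(x)\le7L,\qquad \sum_bf_t^b(x)\le35mL.\tag{A.1}$$

***Step 2. Removing the noise of one block.*** Let $\sigma_b$ be the first epoch at which either run touches $b$, with $\sigma_b=T$ if there is none. The event $\{\sigma_b\le t\}$ is determined by $\xi_0,\dots,\xi_{t-1}$, and

$$\#\{b:\sigma_b<T\}\le10m.\tag{A.2}$$

Condition on $\xi_0,\dots,\xi_{t-1}$. Let $\phi^b=f^b_{t+1}$ if $t<\sigma_b$, and $\phi^b=g^b_{t+1}$ otherwise. We claim that

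$$\Phi_{t+1}+\phi^b(x_{t+1})-\phi^b(x'_{t+1})\tag{A.3}$$

does not depend on $\xi_t^b$.

For a fixed plan from epoch $t+1$ and $|b'-b|>1$, Lemma 1(a) shows that $J_{t+1,b'}(x_{t+1},\mathbf a)$ does not depend on $\xi_t^b$. The same holds for $x'_{t+1}$, and for any minimum of sums of such terms over a fixed set of plans. If $t\ge\sigma_b$, then (A.3) equals $\underline V{}^b_{t+1}(x_{t+1})-\underline V{}^b_{t+1}(x'_{t+1})$, and the claim follows.

If $t<\sigma_b$, then (A.3) equals $\overline V{}^b_{t+1}(x_{t+1})-\overline V{}^b_{t+1}(x'_{t+1})$. By Lemma 1(a),

$$\overline V{}^b_{t+1}(y)=\sum_{|b'-b|\le1}J_{t+1,b'}(y,\mathbf 0)+\min_{\mathbf a\text{ never touching }b}\ \sum_{|b'-b|>1}J_{t+1,b'}(y,\mathbf a).$$

The second term has just been treated. The first takes the same value at $x_{t+1}$ and $x'_{t+1}$, by Lemma 1(a) applied from epoch $0$: the runs start together, share their noise, and have not touched $b$. This proves the claim.

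For a function $Z$ of independent variables $\xi^b$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}Z\le\sum_b\operatorname{Var}(Z-Z_b)$ whenever each $Z_b$ does not depend on $\xi^b$. Taking (A.3) as $Z_b$, we get

$$\operatorname{Var}_t(\Phi_{t+1})\le2\sum_b\left[\operatorname{Var}_t\phi^b(x_{t+1})+\operatorname{Var}_t\phi^b(x'_{t+1})\right].\tag{A.4}$$

***Step 3. Summing over time.*** Consider the first run, and abbreviate $f_t=f_t^b(x_t)$ and $g_t=g_t^b(x_t)$. Subtracting the definition of $\Delta_t$ from the Bellman inequalities of the auxiliary problems gives

$$f_t\le\gamma\mathbf E_tf_{t+1}+\Delta_t\quad(t<\sigma_b),\qquad g_t\le\gamma\mathbf E_tg_{t+1}+3L(1-\gamma)+\Delta_t\quad(t<T).$$

The first uses that $a_t$ does not touch $b$. The second uses that the deleted costs are nonnegative.

Whenever $0\le\psi_t\le\gamma\mathbf E_t\psi_{t+1}+e$, convexity of the square gives $(\gamma\mathbf E_t\psi_{t+1})^2\ge\psi_t^2-2e\psi_t$. Consequently,

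$$\operatorname{Var}_t(\gamma\psi_{t+1})\le\gamma\mathbf E_t\psi_{t+1}^2-\psi_t^2+2e\psi_t .$$

Multiplying by $\gamma^t$ and telescoping, we find

$$\mathbf E\sum_{t<\sigma_b}\gamma^t\operatorname{Var}_t(\gamma f_{t+1})\le49L^2\Pr(\sigma_b<T)+2\,\mathbf E\sum_{t<T}\gamma^t\Delta_tf_t^b(x_t),$$

$$\mathbf E\sum_{\sigma_b\le t<T}\gamma^t\operatorname{Var}_t(\gamma g_{t+1})\le\mathbf E\Big[\mathbf 1\{\sigma_b<T\}\Big(27L^2+6L\sum_{t<T}\gamma^t\Delta_t\Big)\Big].$$

By (A.1) and (A.2), these bounds sum over $b$ to at most $760mL^2+130mLG$. The second run satisfies the same bound with $G'$. Substitution into (A.4) finishes the proof. □

## Appendix B. Proof of Theorem 2

For distributions $p$ and $q$, let

$$h(p,q)=1-\sum\sqrt{pq}=\tfrac12\sum(\sqrt p-\sqrt q)^2.$$

We have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and $q\le2p+2(\sqrt q-\sqrt p)^2$. With the Cauchy–Schwarz inequality, these give

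$$|\mathbf E_qF-\mathbf E_pF|\le2\sqrt{2h(p,q)\,\mathbf E_pF^2}+2h(p,q)\|F\|_\infty,\tag{B.1}$$

$$\mathbf E_qF\le2\mathbf E_pF+4h(p,q)\qquad\text{if }0\le F\le1.\tag{B.2}$$

Call the estimates *accurate* if $h(P_r,\hat P_r)\le u_r$ for every row.

**Lemma 2.** *With probability at least $1-\delta/2$, the estimates are accurate at all epochs.*

**Proof.** Generate the successive outcomes of each row in advance as an i.i.d. sequence. The empirical law $\hat p$ of $n$ draws from $p$ satisfies $\Pr(\mathrm{KL}(\hat p\|p)>s)\le(n+1)^Ne^{-ns}$ (Cover & Thomas, 2006, Theorem 11.2.1). Since $h\le\min\{1,\mathrm{KL}/2\}$,

$$\Pr(h(p,\hat p)>u(n))\le(2n)^N(4Mn/\delta)^{-2N}\le\frac{\delta}{4Mn}.$$

Sum over the $M$ rows and over $n=1,2,4,\dots$. □

The next lemma is a truncated form of the known subadditivity of $h$ (Jayram, 2009; Foster et al., 2024). We include a proof of the form we need.

**Lemma 3.** *An experiment draws from a bounded number of rows $r_1,\dots,r_J$. Each row, and the decision to stop, is determined by the earlier outcomes. Let $\mathbb P$ and $\mathbb Q$ be the laws of the outcomes under row distributions $(p_r)$ and $(q_r)$. If $h(p_r,q_r)\le u_r\le1$ for all $r$, then*

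$$h(\mathbb P,\mathbb Q)\le12\,\omega,\qquad\text{where }\ \omega=\mathbf E_{\mathbb P}\Big[1-\prod_{i\le J}(1-u_{r_i})\Big].$$

**Proof.** Work under $\mathbb P$. Let $Y_i$ be the product of $\sqrt{q/p}$ over the first $i$ outcomes. Then $Y_0=1$, $Y_i^2$ is a supermartingale, and $h(\mathbb P,\mathbb Q)=1-\mathbf EY_J$.

Alongside draw $i$, ring an independent alarm with probability $u_{r_i}$, so that some alarm rings with probability $\omega$. Let $\sigma$ be the first $i$ at which an alarm rings or $Y_i\ge2$, with $\sigma=J$ if there is none. At most one alarm rings up to $\sigma$, so

$$1-\mathbf EY_\sigma=\mathbf E\sum_{i\le\sigma}Y_{i-1}h(p_{r_i},q_{r_i})\le2\,\mathbf E\sum_{i\le\sigma}u_{r_i}\le2\omega .$$

Since $\mathbf EY_\sigma^2\le1$, it follows that $\mathbf E(Y_\sigma-1)^2\le4\omega$. As $y\le2(y-1)^2$ for $y\ge2$,

$$Y_\sigma-Y_J\le2(Y_\sigma-1)^2+2\cdot\mathbf 1\{\text{some alarm rings}\}.$$

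Hence $1-\mathbf EY_J\le2\omega+8\omega+2\omega$. □

By averaging, Lemma 3 also applies when the experiment first draws a finite random horizon that has the same law under $\mathbb P$ and $\mathbb Q$.

Now fix the estimates and weights. For a stationary policy $\pi$, let $\omega^\pi$ solve

$$\omega^\pi(x)=\mathbf E[\beta+\gamma(1-\beta)\omega^\pi(y)\mid x,\pi(x)].\tag{B.3}$$

Equivalently, $\omega^\pi(x)=\mathbf E[1-\prod_{t<\zeta}(1-\beta_t)]\in[0,1]$. Here $\beta_t=\beta(x_t,a_t,z_t)$ along a run from $x_0=x$, and $\zeta$ is independent with $\Pr(\zeta>t)=\gamma^t$. Define $\hat\omega^\pi$ in the same way in the estimated model. For accurate estimates, Lemma 3 and (B.2) give

$$\hat\omega^\pi\le50\,\omega^\pi.\tag{B.4}$$

**Lemma 4.** *If $\pi$ is greedy in (4), then*

$$\hat V^\pi-\hat V^{\pi^*}\le(\lambda+7mL)\hat\omega^\pi-(\lambda-7mL)\hat\omega^{\pi^*}.$$

**Proof.** For a stationary policy $\pi'$, let $\tilde V^{\pi'}$ solve (4) with the action fixed by $\pi'$. The difference $d=\tilde V^{\pi'}-\hat V^{\pi'}$ satisfies

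$$d(x)=\hat{\mathbf E}\Big[\beta\big(-\lambda+\gamma(\hat V^\circ-\hat V^{\pi'})(y)\big)+\gamma(1-\beta)d(y)\,\Big|\,x,\pi'(x)\Big].$$

By Lemma 1(c), $|\hat V^\circ-\hat V^{\pi'}|\le7mL$. Comparison with (B.3) yields

$$-(\lambda+7mL)\hat\omega^{\pi'}\le d\le-(\lambda-7mL)\hat\omega^{\pi'}.$$

Use the left inequality for $\pi$, the right one for $\pi^*$, and $\tilde V^\pi\le\tilde V^{\pi^*}$. □

**Lemma 5.** *If the estimates are accurate and $\pi$ is greedy in (4), then for every $x$,*

$$V^\pi(x)-V^*(x)\le\tfrac27\varepsilon+115\,\lambda\,\omega^\pi(x).$$

**Proof.** Write $\Gamma=V^\pi(x)-V^*(x)$ and $\Omega=\hat\omega^\pi(x)+\hat\omega^{\pi^*}(x)$. Run $\pi$ and $\pi^*$ from $x$ with common noise, as in Section 4, for $\bar\zeta=\min\{\zeta,T\}$ epochs. Set

$$F=\sum_{t<\bar\zeta}\big[c(x_t,a_t)-c(x'_t,a'_t)+\gamma\Phi_{t+1}-\Phi_t\big].$$

The functions $V_t$ inside $\Phi_t$ always refer to the true model. We evaluate this one function $F$ under both the true and the estimated noise laws.

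*Means.* Since $\Phi_0=\Phi_T=0$, under either law the mean of $F$ is the difference between the $T$-epoch discounted costs of the two policies. Thus

$$\Gamma\le\mathbf EF+\eta,\qquad\hat{\mathbf E}F\le\hat V^\pi(x)-\hat V^{\pi^*}(x)+\eta.\tag{B.5}$$

*Range.* Continue both runs from epoch $t$ with the same plan, and apply Lemma 1(b) from epoch $0$. Minimizing over plans gives $|\Phi_t|\le6mLH/T$ for every noise path. The terms of $F$ involving $\Phi$ add up to $\Phi_{\bar\zeta}-(1-\gamma)\sum_{t<\bar\zeta}\Phi_{t+1}$. Together with Lemma 1(b) and $H\le T$, this gives $\|F\|_\infty\le18mL$.

*Second moment.* Under the true law, $F=S-S'+Z$, where

$$S=\sum_{t<\bar\zeta}\Delta_t,\qquad S'=\sum_{t<\bar\zeta}\Delta'_t,\qquad Z=\sum_{t<\bar\zeta}\gamma(\Phi_{t+1}-\mathbf E_t\Phi_{t+1}).$$

By orthogonality of martingale increments, $\mathbf EZ^2$ is the left-hand side of Theorem 1. Moreover,

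$$\mathbf ES^2\le2\,\mathbf E\sum_{t<T}\gamma^t\Delta_t\,\mathbf E_t\sum_{t\le s<T}\gamma^{s-t}\Delta_s\le12\,mLG.$$

Indeed, the inner conditional expectation is the difference between the costs of two plans from $x_t$, which is at most $6mL$ by Lemma 1(b). The same bound holds for $S'$ with $G'$. We have $S,S'\ge0$ and $G+G'\le\Gamma+2\eta\le\Gamma+L$. Therefore

$$\mathbf EF^2\le2(\mathbf ES^2+\mathbf ES'^2+\mathbf EZ^2)\le7000\,mL(L+\Gamma).$$

*Change of model.* In each epoch, reveal first the maintenance rows and then the degradation rows used by either run, each distinct row once. These outcomes and $\bar\zeta$ determine $F$. The quantity $1-\prod(1-u_r)$ for the union of the two runs is at most the sum of its values for the separate runs. Lemma 3, with the estimated model as $\mathbb P$, shows that the two laws satisfy $h\le12\Omega$.

Apply (B.1), followed by $2\sqrt{ab}\le\theta a+b/\theta$ with $a=L+\Gamma$ and $\theta=\varepsilon/(8(L+\varepsilon))$:

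$$\begin{aligned}\mathbf EF-\hat{\mathbf E}F&\le2\sqrt{168000\,mL\,\Omega\,(L+\Gamma)}+432\,mL\,\Omega\\&\le\frac\varepsilon8+\frac\Gamma8+\Big[1344000\Big(1+\frac L\varepsilon\Big)+432\Big]mL\,\Omega\\&\le\frac\varepsilon8+\frac\Gamma8+(\lambda-7mL)\Omega .\end{aligned}$$

Combine this with (B.5) and Lemma 4. The terms in $\hat\omega^{\pi^*}$ cancel, leaving $\frac78\Gamma\le\frac\varepsilon4+2\lambda\hat\omega^\pi(x)$. Inequality (B.4) completes the proof. □

**Proof of Theorem 2.**

***Step 1. Bounding the total uncertainty.*** Let $U_t$ be the sum of the current weights of those rows used in epoch $t$ that have fewer than $\tau$ earlier observations. Let $I_t$ indicate that some row is refreshed at the end of epoch $t$.

A row contributes weight $1$ at its first use, and weight $u(2^j)$ at most $2^j$ times for each $2^j<\tau$. It is refreshed at most $1+\log_2\tau$ times. Hence, on every trajectory,

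$$\sum_{t\ge1}(U_t+I_t)\le B:=M(1+\log_2\tau)\big(1+N\ln(4M\tau/\delta)\big).\tag{B.6}$$

***Step 2. Bounding the suboptimality at one epoch.*** Put

$$X_t=\mathbf E\Big[\sum_{s\ge0}\gamma^s(U_{t+s}+I_{t+s})\,\Big|\,\mathcal F_t\Big].$$

Let $\sigma\in\{0,1,\dots,\infty\}$ be the first $s$ with $I_{t+s}=1$. The policy and the weights are unchanged in epochs $t,\dots,t+\sigma$. By Lemma 1(c),

$$\Gamma_t^{\rm run}\le\Gamma_t^{\rm fr}+7mL\,\mathbf E[\gamma^\sigma\mid\mathcal F_t]\le\Gamma_t^{\rm fr}+\lambda X_t .$$

In those epochs $\beta_{t+s}\le U_{t+s}+2Ku(\tau)$. Unrolling (B.3) gives

$$\omega^{\pi_t}(x_t)\le\mathbf E\Big[\sum_{s\le\sigma}\gamma^s\beta_{t+s}+\gamma^{\sigma+1}\,\Big|\,\mathcal F_t\Big]\le X_t+2KHu(\tau).$$

Neither inequality requires accurate estimates. If the estimates at epoch $t$ are accurate, Lemma 5 and the choice of $\tau$ now yield

$$\max\{\Gamma_t^{\rm fr},\Gamma_t^{\rm run}\}\le\varepsilon/2+116\,\lambda X_t.\tag{B.7}$$

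***Step 3. Counting the epochs.*** We use the argument behind the energy inequality of Garsia (1973). Let $Z_t=\sum_{s\ge t}X_s$. By (B.6), $\mathbf E[Z_t\mid\mathcal F_t]\le HB$. Also $Z_t^n\le n\sum_{s\ge t}X_sZ_s^{n-1}$, and $X_s$ is $\mathcal F_s$-measurable. Induction on $n$ gives $\mathbf E[Z_t^n\mid\mathcal F_t]\le n!\,(HB)^n$.

Thus $\mathbf E\exp(Z_1/(2HB))\le2$, and $Z_1\le2HB\ln(4/\delta)$ with probability at least $1-\delta/2$. On the event of Lemma 2, (B.7) shows that every counted epoch has $X_t>\varepsilon/(232\lambda)$. With probability at least $1-\delta$, the sample complexity is therefore at most

$$464\,\lambda HB\ln(4/\delta)/\varepsilon.\tag{B.8}$$

Finally, $T=O(H\iota)$, $\ell=O(w\iota)$ and $m\ell\le\min\{2K,AT\ell\}=O(W\iota^2)$. It follows that

$$\lambda=O\big((1+\rho)^2WH(1+wH/\varepsilon)\,\iota^5\big).$$

Hence $\ln\tau=O(\iota)$ and $B=O(KN^{2\kappa+2}\iota^2)$. Substitution into (B.8) proves the theorem. □

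## Appendix C. Proofs of Theorem 3 and Proposition 1

Both proofs draw the model from a finite family and use the following observation. Suppose that, for every algorithm and every $t\le t_0$, we have $\Pr(\Gamma_t^{\rm run}>\varepsilon)\ge c_1$, where the probability includes the draw of the model. The same bound then holds for $\Gamma_t^{\rm fr}$, by considering the algorithm that keeps $\pi_t$ from epoch $t$ on.

The number of counted epochs up to $t_0$ lies in $[0,t_0]$ and has mean at least $c_1t_0$. It is therefore at least $c_1t_0/2$ with probability at least $c_1/2$. By averaging, this holds for some fixed model in the family.

**Proof of Theorem 3.** Let $w_0=\min\{K,H\}$ if $\kappa\ge1$, and $w_0=1$ if $\kappa=0$. Then $w_0\ge w/(1+\kappa)$. Set

$$L_0=w_0H,\qquad p=\frac1{16}\min\Big\{\frac1{L_0},\frac AK\Big\},\qquad\mu=KpH\ge\frac1{16},\qquad\alpha=\frac{2^{17}\varepsilon}{L_0\mu}.$$

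Since $L_0\mu=H\min\{K,AHw_0\}/16$, taking $c_0\le2^{-24}$ ensures $\alpha\le1/8$. Put $n=\lfloor N/6\rfloor$, $\nu=n^{2\kappa+1}$ and $\mathcal J=\{\kappa+1,\dots,\lfloor K/2\rfloor\}$, so that $|\mathcal J|\ge K/4$. We use $H\ge2$ and $\gamma^H\ge1/4$ throughout.

***Step 1. The models.*** A component state consists of a label in $\{1,\dots,n\}$ and one of six modes: *idle* with colour $0$ or $1$, *source* with colour $0$ or $1$, *warning*, and *serviced*. The last two have colour $0$. Any remaining states are never reached.

The cost of a component is its colour. Initially all components are idle with colour $0$. Maintenance turns a warning into the serviced mode and has no other effect.

The *pattern* of $k\in\mathcal J$ is the vector $v$ of labels in $\mathcal U_k$, which takes $\nu$ values. Draw independent uniform signs $\theta_{k,v}\in\{-1,1\}$. In the degradation stage every label is redrawn uniformly, and modes change independently as follows.

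- An idle component in $\mathcal J$ becomes a warning with probability $p$. In all other cases an idle component $k$ stays idle and copies the current colour of $k-1$. It takes colour $0$ if $k=1$ or $\kappa=0$.
- A warning becomes a source, with colour $1$ with probability $1/2$.
- A serviced component $k$ with pattern $v$ becomes a source, with colour $1$ with probability $1/2-\alpha\theta_{k,v}$.
- A source keeps its mode and colour with probability $\gamma$. Otherwise it becomes idle with colour $0$.

The *skeleton* of an inspected state records the labels and which components are idle, warnings or sources. It evolves independently across components, and is unaffected by actions, colours and $\theta$. At any epoch a given component is a warning with probability at most $p$, and is not idle with probability at most $p+pH\le2pH$.

***Step 2. The cost of a decision.*** A warning at $k$ in epoch $t$ creates a source in epoch $t+1$. The future skeleton determines which components carry a copy of its colour, and when. Let $e_{t,k}$ be the expected number of these component–epoch pairs, including the source itself, discounted to epoch $t$ and conditional on the skeleton at $t$.

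The source lives for $H$ epochs on average. If $\kappa\ge1$, each epoch of its life starts one copy moving to the right at unit speed. Hence $e_{t,k}\le L_0$.

Let $q=\lceil w_0/2\rceil$, so that $k+q-1\le K$, and suppose that $k+1,\dots,k+q-1$ are idle at $t$. Take integers $0\le i<H$ and $0\le j<q$, so that $1+i+j\le2H$. Component $k+j$ carries the colour at epoch $t+1+i+j$ if two independent events occur:

- the source is alive at $t+1+i$, which has probability $\gamma^i$;
- those $q-1$ components remain idle until $t+1+i+j$, which has probability at least $1-pw_0H\ge1/2$.

Each pair $(i,j)$ thus contributes at least $\gamma^{3H}/2\ge1/128$, and

$$e_{t,k}\ge L_0/256.\tag{C.1}$$

Let $\mathcal W_t$ be the set of warnings at epoch $t$, let $v_k$ be their patterns, and put

$$s_t(a)=\alpha\sum_{k\in\mathcal W_t}e_{t,k}\theta_{k,v_k}a^k .$$

Costs are linear in the colours, so $c(x_t,a)+\gamma\mathbf E[V^\circ(y)\mid x_t,a]-V^\circ(x_t)=-s_t(a)$. Telescoping shows that the value of any policy is $V^\circ$ minus its expected discounted sum of the $s_t(a_t)$. The functions $s_t$ depend only on the skeleton and $\theta$, so it is optimal to maximize each one separately. Therefore

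$$\Gamma_t^{\rm run}=\mathbf E\Big[\sum_{j\ge0}\gamma^jD_{t+j}\,\Big|\,\mathcal F_t,\theta\Big],\qquad D_t:=\max_{a\in\mathcal A}s_t(a)-s_t(a_t)\in[0,\alpha L_0|\mathcal W_t|].\tag{C.2}$$

If $|\mathcal W_t|\le A$, then $D_t$ is the sum of $\alpha e_{t,k}$ over the warnings with a wrong decision, meaning $a_t^k\ne\mathbf 1\{\theta_{k,v_k}=1\}$.

***Step 3. Early decisions are often wrong.*** Let $n_0=1/(32\alpha^2)$ and $T_1=\nu n_0/(4p)$. Since $1/p\ge16H$ and $\alpha\le1/8$, we have $T_1\ge8H$. Fix $2\le t\le T_1$, $k\in\mathcal J$ and a pattern $v$. Consider four skeleton events:

1. Component $k$ is idle at $t-1$.
2. Components $k+1,\dots,k+q-1$ are idle at $t$.
3. Fewer than $A$ components other than $k$ are warnings at $t$.
4. Before $t$, component $k$ was a warning with pattern $v$ at most $n_0$ times.

By the union bound and Markov's inequality, they fail with probabilities at most $1/8$, $1/16$, $1/16$ and $1/4$. Given all four, $k$ is a warning with pattern $v$ at $t$ with probability $p/\nu$. All five events thus occur with probability at least $p/(2\nu)$.

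Condition on such a skeleton path up to $t$ and on all signs other than $\theta_{k,v}$. The history depends on $\theta_{k,v}$ through at most $n_0$ Bernoulli draws with parameter $1/2\pm\alpha$. By the chain rule, its two possible laws have Kullback–Leibler divergence at most $16\alpha^2n_0=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The decision at $k$ is therefore wrong with probability at least $1/4$. Summing over $k$ and $v$ and using (C.1),

$$\mathbf ED_t\ge\frac K4\cdot\frac p2\cdot\frac14\cdot\frac{\alpha L_0}{256}=2^{-13}\alpha L_0Kp .$$

***Step 4. Counting the epochs.*** Let $t\le t_0:=\lfloor T_1/2\rfloor$. For $1\le j\le\lceil H\rceil$ we have $2\le t+j\le T_1$ and $\gamma^j\ge1/8$. By (C.2),

$$\mathbf E\Gamma_t^{\rm run}\ge2^{-16}\alpha L_0\mu=2\varepsilon .$$

On the other hand, (C.2) gives $\Gamma_t^{\rm run}\le\alpha L_0(|\mathcal W_t|+\mu)$. By independence across components, $\mathbf E|\mathcal W_t|^2\le\mu+\mu^2\le17\mu^2$. Hence

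$$\mathbf E(\Gamma_t^{\rm run})^2\le36(\alpha L_0\mu)^2\le2^{40}\varepsilon^2 .$$

The Cauchy–Schwarz inequality yields $\Pr(\Gamma_t^{\rm run}>\varepsilon)\ge2^{-40}$. Finally,

$$T_1=\frac{\nu KH^3\,w_0\min\{K,AHw_0\}}{2^{45}\varepsilon^2}\ge\frac{\nu KwWH^3}{2^{45}(1+\kappa)^2\varepsilon^2}.$$

The observation at the start of this appendix proves the theorem with $\delta_0=2^{-41}$. □

**Proof of Proposition 1.** Replacement sets a component to state $3$. In the degradation stage, state $3$ moves to state $2$ with probability $1/2+\alpha\theta_k$, and otherwise to state $1$. States $2$ and $1$ move to state $1$. State $1$ costs $1$ and the other states cost $0$. Take $\rho=0$ and $\alpha=32\varepsilon/(AH)$, and let the $\theta_k$ be independent Bernoulli variables with mean $A/K$.

Replacing component $k$ saves exactly $\gamma(1/2+\alpha\theta_k)$ in expectation, whatever the state. Raising the number of replacements to $A$ only lowers costs and adds observations, which the algorithm may ignore. We may therefore assume that exactly $A$ components are replaced at each epoch. With $Z=\sum_k\theta_k$, the first formula in (C.2) then holds with

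$$D_t=\gamma\alpha\Big(\min\{A,Z\}-\sum_k\theta_ka_t^k\Big)\in[0,\alpha A].$$

Since $Z$ has mean $A$ and variance at most $A$, we have $\mathbf E\min\{A,Z\}=A-\frac12\mathbf E|Z-A|\ge A/2$.

Let $n_k$ count the replacements of $k$ before $t$. Each contributes at most $4\alpha^2$ to the divergence of the law of the history under $\theta_k=0$ from its law under $\theta_k=1$. Conditioning on $\theta_k=0$ at most doubles a nonnegative expectation. Pinsker's inequality thus gives

$$\mathbf E[a_t^k\mid\theta_k=1]\le2\,\mathbf Ea_t^k+2\alpha\sqrt{\mathbf En_k}.$$

As $\sum_kn_k\le At$, for $t\le T_1:=K/(256A\alpha^2)$ we obtain

$$\mathbf E\sum_k\theta_ka_t^k\le A\Big(\frac{2A}K+2\alpha\sqrt{At/K}\Big)\le\frac A4,$$

and so $\mathbf ED_t\ge\alpha A/8$.

Here $T_1=2^{-18}KAH^2/\varepsilon^2\ge4H$. For $t\le T_1/2$, the first $\lceil H\rceil$ terms in (C.2) give $\mathbf E\Gamma_t^{\rm run}\ge\alpha AH/16=2\varepsilon$. Also $\Gamma_t^{\rm run}\le\alpha AH=32\varepsilon$. Hence $\Pr(\Gamma_t^{\rm run}>\varepsilon)\ge1/32$, and the opening observation applies. □

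Maintenance is free in both constructions, but this is inessential. Adding positive maintenance and setup costs totalling at most $\varepsilon/(2H)$ per epoch changes every $\Gamma_t$ by at most $\varepsilon/2$. The bounds then hold at accuracy $\varepsilon/2$.
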